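# A CONVERSE THEOREM FOR MULTISCALE SVD: LINEAR GROWTH FORCES INTEGER DIMENSION AND FLATNESS ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiscale SVD estimates the dimension of a distribution by counting the local singular values that grow linearly with the radius. Its analysis assumes a manifold-like geometry. We prove a converse for the exact, noiseless singular values. Let $\mu$ be any Radon measure on $\mathbb R^D$, and let $\sigma_i(z,r)^2$ be the eigenvalues of its covariance in the ball $B(z,r)$. At almost every point where all the ratios $\sigma_i(z,r)/r$ converge as $r\to0$, not all to zero, the nonzero limits equal $(k+2)^{-1/2}$, where $k$ is their number. Moreover the local dimension is $k$, and every tangent measure is uniform on a $k$-plane. No density or doubling condition is assumed, and the singular vectors are not used. Convergence with square-summable errors characterizes $k$-rectifiability. For doubling measures with a bounded number of nonzero slopes, we give a version on a finite range of scales with constants independent of $D$.

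***Keywords*—** Dimension estimation, multiscale SVD, tangent measures, rectifiability

## 1. INTRODUCTION

The MSVD method of Little, Maggioni and Rosasco [10, 11] performs PCA in balls of varying radius and plots the singular values against the radius. On a smooth $k$-dimensional manifold, $k$ of the curves have positive slope at the origin and the others have slope zero. The method therefore reports the number of linear curves. In applications, however, the plot is observed and the manifold is hypothetical. Could a fractal produce $k$ straight lines? Could the lines have different slopes? We show that both answers are no at almost every point, in the limit of small scales.

The model for such a statement is the theory of densities. If $\mu(B(z,r))/r^s$ has a positive finite limit almost everywhere, then $s$ is an integer (Marstrand [12]) and $\mu$ is rectifiable (Preiss [16]). Second moments about the *center* of the ball fall within that theory, because their trace is determined by the function $r\mapsto\mu(B(z,r))$. The resulting constraints on tangent measures are linear. They can be integrated over radii to give Gaussian identities, which are analytic in the center [9]. PCA uses moments about the *mean*. The constraints are then nonlinear, the principal axes may rotate with the point and the scale, and this route is closed.

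Other work relates local moments to rectifiability. The trailing singular values give the $\beta$-numbers of Jones and of David and Semmes [6]. These characterize rectifiability among measures of positive finite upper density [1, 18], and so does the displacement of the mean [15, 19]. Criteria without density assumptions compare the whole measure with a flat one in a transport distance [2, 5]. In all of these results the dimension is prescribed. Whether a variance-based dimension guarantees quantitative rectifiability is mentioned, and left aside, in [14].

Our main step is to classify the measures whose singular values are exactly linear. The difficulty is that the hypothesis concerns only balls centered on the support, which may be a fractal, and their moments are initially only Hölder continuous. We first show that the constraints form an overdetermined system which forces smoothness in the radius on a dense open set of these balls. The total variance then satisfies a Hamilton–Jacobi equation to infinite order. Solving it along characteristics shows that each ball is centered at its own mean, and flatness follows.

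## 2. SETTING AND MAIN RESULTS

**Definitions.** Let $\mu$ be a Radon measure on $\mathbb R^D$. Balls are closed. For $z\in\operatorname{supp}\mu$, let $X_{z,r}$ have law $\mu|_{B(z,r)}/\mu(B(z,r))$. As in [10], the multiscale singular values are
$$\sigma_i(z,r)=\sqrt{\lambda_i(\operatorname{cov}(X_{z,r}))},$$
in decreasing order. A *slope vector* is a nonincreasing vector $a\in[0,1]^D$. We measure the departure from linear growth by
$$e_a(z,r)=\int_r^{2r}\max_i\Big|\frac{\sigma_i(z,s)}s-a_i\Big|\,\frac{ds}s .$$
We say that $z$ *has slopes $a$* if $e_a(z,r)\to0$ as $r\to0$. This holds in particular if $\sigma_i(z,r)/r\to a_i$ for all $i$.

### 2.1. Geometric notions

A *$k$-flat measure* is a positive multiple of $\mathcal H^k|_V$, where $V$ is an affine $k$-plane. Its singular values are $a_i^{(k)}r$, where
$$a^{(k)}_i=(k+2)^{-1/2}\quad(i\le k),\qquad a^{(k)}_i=0\quad(i>k).$$

Put $\mu_{z,r}(A)=\mu(z+rA)/\mu(B(z,r))$. A *tangent measure* at $z$ is a nonzero weak limit of positive multiples of $\mu_{z,r_j}$, with $r_j\to0$. We call $\mu$ *$k$-flat at $z$* if every sequence $r_j\to0$ has a subsequence along which $\mu_{z,r_j}$ converges weakly to a $k$-flat measure whose plane contains $0$. In that case
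$$\frac{\sigma_i(z,r)}r\to a_i^{(k)},\qquad \frac{\mu(B(z,2r))}{\mu(B(z,r))}\to2^k,\qquad \frac{\log\mu(B(z,r))}{\log r}\to k .$$

A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\mathbb R^k$. Flatness at one scale is measured by Tolsa's coefficient
$$\alpha_k(z,r)=\frac1{r\,\mu(B(z,r))}\ \inf_{c\ge0,\,V}\ \sup_g\Big|\int g\,d(\mu-c\mathcal H^k|_V)\Big|\le1,$$
where $g$ ranges over the $1$-Lipschitz functions supported in $B(z,r)$.

### 2.2. Main results

**Theorem 2.1.** *Let $\mu$ be any Radon measure on $\mathbb R^D$. For $\mu$-almost every $z$ the following holds. If $z$ has slopes $a\ne0$, and $k$ is the number of nonzero entries of $a$, then $a=a^{(k)}$ and $\mu$ is $k$-flat at $z$.*

The slopes, and hence $k$, may depend on $z$. Flatness alone does not imply rectifiability, but a rate of convergence does.

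**Theorem 2.2.** *Let $\mu$ be a Radon measure on $\mathbb R^D$ and let $1\le k\le D$. Let $G_k$ be the set of points $z$ such that*
$$\int_0^1e_a(z,r)^2\,\frac{dr}r<\infty$$
*for some slope vector $a=a(z)$ with exactly $k$ nonzero entries. Then $\mu|_{G_k}$ is $k$-rectifiable. Conversely, if $\mu$ is $k$-rectifiable, then $G_k$ has full measure.*

**Theorem 2.3 (finitely many scales).** *Given $C_0,K\ge1$ and $\varepsilon>0$, there are $L,\delta>0$, independent of $D$, with the following property. Let $z\in\operatorname{supp}\mu$ and $r>0$. Suppose that*
$$\mu(B(x,2s))\le C_0\,\mu(B(x,s))\quad\text{for }x\in B(z,Lr)\cap\operatorname{supp}\mu,\ \ r/L\le s\le Lr .$$
*Suppose also that a slope vector $a$ with at most $K$ nonzero entries satisfies*
$$\frac1{\mu(B(z,Lr))}\int_{B(z,Lr)}\int_{r/L}^{Lr}e_a(x,s)\,\frac{ds}s\,d\mu(x)\le\delta .$$
*Then $\max_i|a_i-a_i^{(k)}|\le\varepsilon$ and $\alpha_k(z,r)\le\varepsilon$ for some integer $0\le k\le K$.*

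Section 6 shows that the dependence on $K$ cannot be removed. All three theorems rest on the exact case.

**Theorem 2.4.** *Let $\nu\neq0$ be a Radon measure on $\mathbb R^D$ and let $a\neq0$. If $\sigma_i(x,r)=a_ir$ for all $i$, all $x\in\operatorname{supp}\nu$ and all $r>0$, then $\nu$ is $k$-flat and $a=a^{(k)}$ for some $k\geq1$.*

## 3. EXACTLY LINEAR SINGULAR VALUES

We prove Theorem 2.4. Let $k$ be the number of nonzero $a_i$. For fixed $x\in\operatorname{supp}\nu$, the affine spans of the supports of $\nu|_{B(x,r)}$ are nested and $k$-dimensional, so they coincide. We may therefore assume $D=k$. Put
$$\mathcal M=\operatorname{supp}\nu,\qquad Z=\mathcal M\times(0,\infty),\qquad \lambda_i=a_i^2>0,\qquad c=\sum_i\lambda_i,\qquad\kappa=1-c .$$

We use the squared radius $t=r^2$. For a polynomial $P$ define
$$M_P(x,t)=\int_{|y-x|^2\le t}P(y)\,d\nu(y).$$
The mass, mean and covariance of the ball are $m=M_1$, $b=M_y/m$ and $\Sigma=M_{y\otimes y}/m-b\otimes b$. On $Z$ we have $\operatorname{tr}\Sigma=ct$, and the mean of $|y-x|^2$ over the ball is less than $t$. Hence
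$$0<c<1,\qquad |b-x|^2<\kappa t. \tag{1}$$

### 3.1. Thickness of the support

**Lemma 3.1.**

(a) *A function that vanishes on $\mathcal M$ near $x\in\mathcal M$, and is differentiable at $x$, has zero gradient at $x$.*

(b) *Let $z_0\in Z$. Let $f_\delta$ be smooth on $B(z_0,\delta)$, with $|\nabla^jf_\delta|\le C_j\delta^{-j}$ for all $j$, and with $|f_\delta|\le C\delta^s$ on $Z\cap B(z_0,\delta)$. Then, for all $j$ and all $\eta>0$,*
$$\delta^j|\nabla^jf_\delta(z_0)|=O(\delta^{s-\eta})\quad\text{as }\delta\to0,$$
*with constants independent of $z_0$.*

(c) *For some $\gamma\in(0,1)$, every $M_P$ is locally $\gamma$-Hölder on $\mathbb R^k\times(0,\infty)$.*

*Proof.* Let $x\in\mathcal M$, and let $\ell$ be affine with $|\nabla\ell|=1$. The mean of $\ell^2$ over $B(x,\rho)$ is at least $a_k^2\rho^2$. Thus
$$\sup_{\mathcal M\cap B(x,\rho)}|\ell|\ge a_k\rho, \tag{2}$$
which gives (a).

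Property (2) implies a known polynomial inequality (compare [8]): for $\deg P\le n$,
$$\sup_{B(x,\rho)}|P|\le C_n\sup_{\mathcal M\cap B(x,\rho)}|P| .$$
Indeed, if this failed, rescaling and passing to a limit would give a closed set containing $0$ and satisfying (2), and a nonzero polynomial vanishing on that set inside the open unit ball. Repeated use of (a) would make all its derivatives vanish at $0$.

For (b), let $j\geq1$ and $\rho=\delta^{1+\eta/j}$. A Taylor polynomial of high enough degree approximates $f_\delta$ to within $O(\delta^s)$ on $B(z_0,2\rho)$. Apply the polynomial inequality for each fixed $t$. It shows that this Taylor polynomial is $O(\delta^s)$ on $B(z_0,\rho)$. Its derivatives of order $j$ at $z_0$ are therefore $O(\rho^{-j}\delta^s)$, as required.

For (c), let $A_\delta$ be the $\delta$-neighborhood of a sphere with center $x$ and radius $r$, where $\delta/r$ is small. Take $y_0\in\mathcal M\cap A_\delta$, and put
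$$\rho=8\delta/a_k,\qquad \ell(y)=(y-y_0)\cdot\frac{y_0-x}{|y_0-x|}.$$
On $B(y_0,\rho)$ we have $|\ell|\le\rho$, and $\ell^2$ has mean at least $a_k^2\rho^2$. So a fraction at least $a_k^2/2$ of the mass of this ball has $|\ell|\ge4\delta$. That part lies outside $A_\delta$. Summing over a maximal $\rho$-separated set of points $y_0$ gives
$$\nu(A_\delta)\le C\,\nu(A_{\delta+\rho}\setminus A_\delta),\qquad\text{so}\qquad \nu(A_\delta)\le\tfrac C{C+1}\,\nu(A_{\delta+\rho}).$$
Iteration yields $\nu(A_\delta)\le C(\delta/r)^\gamma\nu(B(x,2r))$, and (c) follows. ∎

### 3.2. Equations and their symbols

Let $O\subset Z$ be relatively open. An *equation on $O$* is a smooth function $F(x,t,b,\Sigma)$, defined near the values that these quantities take on $O$, and vanishing at those values. Its *symbol* at a point of $O$ is the quadratic polynomial
$$q_F(y)=\partial_bF\cdot(y-b)+\big\langle\partial_\Sigma F,\ (y-b)\otimes(y-b)-\Sigma\big\rangle .$$
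Thus $q_F(y)/m$ is the derivative of $F$ when a point mass is added at $y$.

**Lemma 3.2.** *Every nonempty relatively open subset of $Z$ contains a nonempty relatively open set $O$, with finitely many equations $F_j$ on $O$, such that at each $(x,t)\in O$*
$$1=g_0(y)\,(|y-x|^2-t)+\sum_{j\geq1} g_j(y)\,q_{F_j}(y). \tag{3}$$
*Here the $g_j$ are polynomials whose degrees and coefficients are bounded uniformly on $O$.*

*Proof.* **A multiple eigenvalue.** Suppose that some value $\lambda$ occurs at least twice among the $\lambda_i$. Let $\pi$ be the monic polynomial whose roots are the distinct $\lambda_i$, each taken once. The entries of $\pi(\Sigma/t)$ are equations.

At a given point, take orthonormal eigenvectors $e_1,e_2$ of $\Sigma$ for $\lambda t$, and put $p_i=(y-b)\cdot e_i$. The symbol of $e_i^{T}\pi(\Sigma/t)e_j$ is $\pi'(\lambda)q_{ij}/t$, where $q_{ij}=p_ip_j-\lambda t\delta_{ij}$. Then (3) follows from
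$$(\lambda t)^2=q_{12}^2-q_{11}q_{22}-\lambda t\,(q_{11}+q_{22}).$$

**Simple eigenvalues.** On a small $O$, choose unit eigenvectors $e_i(\Sigma)$ smoothly, and again put $p_i=(y-b)\cdot e_i$. The equations $\lambda_i(\Sigma)-\lambda_it$ have symbols $q_i=p_i^2-\lambda_it$. Their common zeros are the $2^k$ *vertices*
$$b+\sum_i\pm\sqrt{\lambda_i(\Sigma)}\,e_i(\Sigma).$$
We claim that, after shrinking $O$, each vertex either lies off the sphere $|y-x|^2=t$, or is not a zero of the symbol of some further equation.

The claim implies (3). Let $Q$ be the sum of the squares of $|y-x|^2-t$ and of these further symbols. Then $Q>0$ at all vertices. Let $Q'$ be the polynomial, affine in each $p_i$, that equals $1/Q$ there. Dividing $1-QQ'$ by the $q_i$ leaves a remainder which is affine in each $p_i$ and vanishes at all vertices. That remainder is zero. All coefficients are locally bounded, so one more shrinking of $O$ gives (3).

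We prove the claim for one vertex at a time. Absorb its signs into the $e_i$, and write it as $b+p$, with $p=\sum_i\sqrt{\lambda_i(\Sigma)}\,e_i(\Sigma)$. Let $Y$ be the vector field
$$\dot x=0,\qquad\dot t=0,\qquad\dot b=p,\qquad\dot\Sigma=p\otimes p-\Sigma .$$
Then $YF=q_F(b+p)$. Put $\Phi_n=Y^n(|b+p-x|^2-t)$ for $n\ge0$.

If some $\Phi_n$ is not identically zero along $O$, take the least such $n$ and shrink $O$ so that $\Phi_n\ne0$ there. If $n=0$, the vertex is off the sphere. If $n\geq1$, then $\Phi_{n-1}$ is the required equation. It remains to exclude the case in which every $\Phi_n$ vanishes along $O$.

In the eigenbasis, $p\otimes p-\Sigma$ has zero diagonal. So the flow of $Y$ preserves the eigenvalues, and it rotates the eigenbasis by the constant antisymmetric matrix
$$\Omega_{ji}=\frac{a_ia_j}{\lambda_i-\lambda_j}\quad(j\neq i).$$
Use coordinates with origin at the initial $b$, axes the initial $e_i$, and unit length $\sqrt t$. At flow time $\theta$ we have $p(\theta)=e^{\theta\Omega}a$, and the vertex is at
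$$y(\theta)=e^{\theta\Omega}a+\int_0^\theta e^{u\Omega}a\,du .$$
This analytic curve depends only on $a$.

The curve lies in no hyperplane. For suppose that $w\ne0$ is orthogonal to $y'(\theta)=(I+\Omega)p(\theta)$ for all $\theta$. Then $w'=(I-\Omega)w$ is nonzero and orthogonal to every $p(\theta)$. The equation for $\dot\Sigma$ makes $w'^T\Sigma(\theta)w'$ a multiple of $e^{-\theta}$. This is impossible, since the eigenvalues of $\Sigma(\theta)$ are constant and positive.

Consequently at most one sphere contains the curve. If all the $\Phi_n$ vanish, the sphere $|y-x|^2=t$ contains it. The coordinates of $x$ then depend only on $a$, so
$$|b-x|^2=c_1t\quad\text{on }O$$
for a constant $c_1$. We have $c_1>0$, because the vertex is on the sphere while $|p|^2=ct<t$.

Now consider $J(x,t)=\int(t-|y-x|^2)_+\,d\nu(y)$. It is $C^1$, with $\partial_tJ=m$ and $\nabla_xJ=2m(b-x)$. On $O$ we have $J=\kappa_1t\,\partial_tJ$, where $\kappa_1=\kappa-c_1>0$. So, locally in $O$,
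$$J(x,t)=(t/t_1)^{1/\kappa_1}J(x,t_1).$$
By Lemma 3.1(a), the same relation holds for $\nabla_xJ$. Hence $(b-x)/t=\kappa_1\nabla_xJ/(2J)$ is locally independent of $t$. This contradicts $|b-x|^2=c_1t$ with $c_1>0$. ∎

### 3.3. Smoothness in the radius

Fix $O$ as in Lemma 3.2. Identities like (3) are a classical source of estimates for overdetermined linear systems [17]. We combine (3) with an elementary form of Bony's linearization [3]. Lemma 3.1(b) replaces differentiation in the center.

**Lemma 3.3.** *On $O$, every $M_P$ is infinitely differentiable in $t$, with locally bounded derivatives.*

*Proof.* Suppose that all the functions $M_P(x,\cdot)$ are of class $C^s$, locally uniformly on $O$, for some non-integer $s\ge\gamma$. This is true for $s=\gamma$. It suffices to deduce the same for every non-integer exponent below $s+\gamma/2$.

Fix $z_0=(x_0,t_0)\in O$, and translate so that $x_0=0$. All bounds will be locally uniform in $z_0$. Let $\mathcal D_n$ be the set of $n$-th derivatives of functions in $C_c^\infty(\mathbb R)$. These are the test functions whose moments of order less than $n$ vanish. For $\Psi\in\mathcal D_n$ put
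$$[P,\Psi](x)=\int P(y)\,\Psi\Big(\frac{|y-x|^2-t_0}\delta\Big)d\nu(y)=-\int\Psi'(u)\,M_P(x,t_0+\delta u)\,du .$$
Below, $n$ is sufficiently large in terms of $s$ and the degrees of the polynomials involved. The hypothesis gives
$$[P,\Psi](0)=O(\delta^s). \tag{4}$$

Let $F$ be one of the equations, and let $q$ be its symbol at $z_0$. Regard $F$ as a function of $(x,t,U)$, where $U=(M_1,M_y,M_{y\otimes y})$, and let $F'$ be $\partial_UF$ evaluated at $z_0$. Then
$$F'\cdot U(x,t)=M_q(x,t)/m(z_0).$$

For $x\in\mathcal M\cap B(0,\delta)$ and $h=O(\delta)$, write $U(x,t_0+h)=T(h)+R(h)$. Here $T$ is the Taylor polynomial in $h$ and $R=O(\delta^s)$. By Lemma 3.1(c),
$$0=F(x,t_0+h,T(h))+F'\cdot R(h)+O(\delta^{s+\gamma}).$$
Put $h=\delta u$ and integrate against $\Psi'(u)$. The first term has bounded derivatives of every order in $h$, so it contributes $O(\delta^{s+\gamma})$. The polynomial $F'\cdot T$ integrates to zero. Therefore
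$$[q,\Psi](x)=O(\delta^{s+\gamma})\qquad\text{for }x\in\mathcal M\cap B(0,\delta).$$

The function $[q,\Psi]$ is smooth on all of $\mathbb R^k$, and its derivatives of order $j$ are $O(\delta^{-j})$ near $0$. Lemma 3.1(b), applied to a function constant in $t$, gives
$$\delta^{|\beta|}\partial^\beta[q,\Psi](0)=O(\delta^{s+\gamma/2})$$
for every multi-index $\beta$. On the other hand, differentiating under the integral and using (4),
$$\delta^{|\beta|}\partial^\beta[q,\Psi](0)=\big[(-2y)^\beta q,\Psi^{(|\beta|)}\big](0)+O(\delta^{s+1}).$$
After increasing $n$, we conclude that $[gq,\Psi](0)=O(\delta^{s+\gamma/2})$ for each polynomial $g$. Also, by (4),
$$\big[g\cdot(|y|^2-t_0),\Psi\big](0)=\delta\,[g,u\Psi(u)](0)=O(\delta^{s+1}).$$
Multiplying (3) by $P$ now gives
$$[P,\Psi](0)=O(\delta^{s+\gamma/2}). \tag{5}$$

Finally, choose a compactly supported smooth mollifier whose moments of orders $1,\dots,n$ vanish. By (5), the difference of the mollifications of $M_P(x,\cdot)$ at scales $\delta$ and $2\delta$ has $j$-th derivative $O(\delta^{s+\gamma/2-j})$ for every $j\ge0$. Summing over dyadic $\delta$ gives the required regularity. ∎

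### 3.4. A Hamilton–Jacobi equation

**Lemma 3.4.** *We have $b(x,t)=x$ on $O$.*

*Proof.* Fix $z_0=(x_0,t_0)\in O$.

**Step 1: formal power series.** Let $M_P^\delta$ be the mollification of $M_P$ in $t$, at scale $\delta$, with a kernel $\varphi\in C_c^\infty$ of integral one. It is smooth in $(x,t)$ and satisfies
$$\partial_{x_i}M_P=2\,\partial_t(M_{y_iP}-x_iM_P). \tag{6}$$
Thus all its derivatives are combinations of $t$-derivatives of mollified moments. By Lemma 3.3 they converge at $z_0$ as $\delta\to0$, to limits independent of $\varphi$. These limits define formal power series at $z_0$, again denoted $M_P$, which satisfy (6).

The series also satisfy
$$\partial_tM_{|y|^2P}-2x\cdot\partial_tM_{yP}+(|x|^2-t)\,\partial_tM_P=0. \tag{7}$$
Indeed, for the mollified moments the left side is, up to sign, $\delta$ times the $t$-derivative of $M_P$ smoothed with the kernel $u\varphi(u)$. Each derivative of that expression at $z_0$ is $O(\delta)$.

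If the moments of $\varphi$ of orders $1,\dots,n$ vanish, then $\operatorname{tr}\Sigma^\delta-ct=O(\delta^n)$ on $Z$ near $z_0$. Here $\Sigma^\delta$ is formed from the mollified moments. Since $n$ is arbitrary, Lemma 3.1(b) shows that $\operatorname{tr}\Sigma=ct$ holds as an identity of formal series. The computations below take place in formal series.

**Step 2: mass as a variable.** We have $\partial_tm(z_0)>0$. Otherwise all the $\partial_tM_P(z_0)$ would vanish, since increments of $M_P$ are bounded by a multiple of those of $m$. That would contradict $\partial_t\operatorname{tr}\Sigma=c$.

We may therefore use $(x,m)$ as independent variables. From now on $\nabla$ is taken at fixed $m$. Write $N_P=\partial_mM_P$ and $t_m=\partial_mt$. Equation (6) becomes
$$\nabla t=-2(N_y-x),\qquad \nabla M_P=\frac2{t_m}\,(N_{yP}-N_yN_P).$$

Let $f=\operatorname{tr}\Sigma+|b-x|^2$, the mean of $|y-x|^2$ over the ball. As a function of center and mass, this is the squared distance to a measure of [4]. Let $H=\nabla b$. The last two formulas and (7) give
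$$\partial_m(mf)=t,\qquad\nabla f=2(x-b),$$
and
$$m\,t_m\operatorname{tr}H=2t-\tfrac12|\nabla t|^2. \tag{8}$$
The equation $\operatorname{tr}\Sigma=ct$ now reads
$$f-\tfrac14|\nabla f|^2=c\,\partial_m(mf).$$
Substitute $\tau=(m/m(z_0))^{\kappa/c}$ and $f=2\kappa\tau G$. We obtain
$$\partial_\tau G+\tfrac12|\nabla G|^2=0,$$
together with
$$x-b=\kappa\tau\nabla G,\qquad H=I-\kappa\tau\nabla^2G,\qquad ct=2\kappa\tau G-\kappa^2\tau^2|\nabla G|^2 .$$

**Step 3: characteristics.** Let $\xi=\nabla G$ and $A=\nabla^2G$ at the base point, where $\tau=1$. We must show that $\xi=0$. Along the characteristic $x=x_0+(\tau-1)\xi$,
$$\nabla G=\xi,\qquad G=G_0+\tfrac\tau2|\xi|^2,\qquad H=I-\kappa\tau A\,(I+(\tau-1)A)^{-1},$$
for a constant $G_0$. Along the same line,
$$t=\frac{2\kappa}c\tau G_0+\kappa\tau^2|\xi|^2,\qquad\nabla t=\frac{2\kappa}c\tau H\xi .$$
Taking $\tau=1$ and using (1), we see that $G_0>0$. The partial derivative of $t$ at fixed $x$ is
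$$\partial_\tau t=\frac{dt}{d\tau}-\xi\cdot\nabla t=\frac{2\kappa}c\big(G_0-\tau\,\xi^T(H-cI)\xi\big).$$
Since $m\,t_m=(\kappa/c)\,\tau\,\partial_\tau t$, equation (8) becomes
$$\operatorname{tr}H\,\big(G_0-\tau\,\xi^T(H-cI)\xi\big)=\frac{2c}\kappa G_0+\tau\Big(\frac{c^2}\kappa|\xi|^2-|H\xi|^2\Big). \tag{9}$$

Both sides are rational functions of $\tau$, with the same Taylor series at $1$. They are therefore equal, and we may let $\tau\to\infty$.

In this limit $H$ tends to $I$ on $\ker A$ and to $cI$ on $(\ker A)^\perp$. Write $\xi=\xi_0+\xi_1$ accordingly, and let $j=\dim\ker A$. Dividing (9) by $\tau$ and taking the limit gives
$$\frac{c^3}\kappa|\xi_1|^2+\Big(\frac{c^2}\kappa-1+\kappa\big(j+c(k-j)\big)\Big)|\xi_0|^2=0. \tag{10}$$

There are three cases.

- If $j=0$, then $\xi_0=0$, and (10) gives $\xi=0$.
- If $j\ge1$ and $k\ge2$, then $j+c(k-j)\ge1+c$. The coefficient of $|\xi_0|^2$ is then at least $c^3/\kappa>0$, so $\xi=0$.
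- If $j=k=1$, then $H=1$. The constant term of (9) gives $c=1/3$. The coefficient of $|\xi_0|^2$ is then $-1/6$, and $\xi_1=0$. Again $\xi=0$. ∎

**Proof of Theorem 2.4.** By Lemmas 3.2 and 3.4, $b=x$ on a dense subset of $Z$. By continuity, $b=x$ on all of $Z$. Integrating over radii gives
$$\int(y-x)\,\varphi(|y-x|^2)\,d\nu(y)=0\qquad(x\in\mathcal M,\ \varphi\in C_c^\infty(\mathbb R)).$$
By Lemma 3.1(a), the divergence in $x$ of the left side also vanishes on $\mathcal M$. That is,
$$\int\big(k\varphi(t)+2t\varphi'(t)\big)\,d_tm(x,t)=0 .$$
Hence $\nu(B(x,r))=C(x)r^k$. Comparing large balls shows that $C(x)$ is constant. By differentiation of measures, $\nu$ is a constant multiple of Lebesgue measure restricted to $\mathcal M$, and $\mathcal M$ has full Lebesgue measure in every ball centered on it. Thus $\mathcal M=\mathbb R^k$. ∎

## 4. APPROXIMATELY LINEAR SINGULAR VALUES

**Proof of Theorem 2.1.** We follow the tangent measure method of Preiss. We use two standard facts about Radon measures on $\mathbb R^D$. Tangent measures exist at almost every point [16, Theorem 2.5], and almost every point of a Borel set is a $\mu$-density point of that set [13, Corollary 2.14].

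By the theorems of Egorov and Lusin, it suffices to consider a compact set $E$ on which the slopes $a(\cdot)\neq0$ are continuous and $e_{a(x)}(x,r)\to0$ uniformly. Let $z\in E$ be a density point at which a tangent measure exists.

Let $\nu$ be any tangent measure at $z$, obtained along $r_j\to0$. For $x\in\operatorname{supp}\nu$, the density property provides $x_j\in E$ with $(x_j-z)/r_j\to x$. For all but countably many $s$, the numbers $\sigma_i(x_j,sr_j)/r_j$ converge to the singular values of $\nu$ in $B(x,s)$. These therefore equal $a_i(z)s$ for almost every $s$, and for every $s$ by right continuity. Theorem 2.4 shows that $a(z)=a^{(k)}$ and that $\nu$ is $k$-flat.

Let $h$ be the distance from $0$ to the plane of $\nu$. For $s>h$,
$$\sigma_1(z,sr_j)/r_j\to a_1(z)\sqrt{s^2-h^2}.$$
Since $z$ has slopes $a(z)$, we must have $h=0$.

It remains to show that $\mu$ is doubling at $z$, since the measures $\mu_{z,r}$ are then precompact as $r\to0$. Put
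$$g(r)=\int(1-|y-z|/r)_+\,d\mu(y),\qquad Q(r)=g(2r)/g(r).$$
Along a sequence $s_j\to0$ that produces a tangent measure, $Q(ts_j)\to2^k$ locally uniformly in $t>0$.

Suppose that $\limsup_{r\to0}Q(r)>2^{k+1}$. Let $r_j<s_j$ be the largest radius with $Q(r_j)=2^{k+1}$. Then $s_j/r_j\to\infty$, and $Q\le2^{k+1}$ on $[r_j,s_j]$. The blow-ups at scale $r_j$, normalized by $g(r_j)$, are thus locally bounded. A subsequential limit is a tangent measure for which the corresponding ratio at scale one is $2^{k+1}$. This is impossible for a $k$-flat measure through $0$. ∎

**Proof of Theorem 2.3.** Suppose the theorem fails. Take counterexamples $\mu_j$, with slope vectors $a^j$, normalized so that $z=0$, $r=1$ and $\mu_j(B(0,1))=1$. We may take $L_j\to\infty$, and $\delta_j$ so small that
$$\int_{B(0,L_j)}\int_{1/L_j}^{L_j}e_{a^j}(x,s)\,\frac{ds}s\,d\mu_j(x)\to0. \tag{11}$$

Regard all the $\mu_j$ as measures on $\ell^2$. For each $n$ and all large $j$, doubling gives a $1/n$-net of $B(0,n)\cap\operatorname{supp}\mu_j$ with at most $N_n$ points, where $N_n$ depends only on $n$ and $C_0$. By Gram–Schmidt we may choose the isometric embeddings so that the first $n$ nets lie in the span of the first $N_1+\dots+N_n$ coordinate vectors.

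The union of the supports then meets each ball in a totally bounded set. After passing to a subsequence, $\mu_j$ converges weakly on bounded sets to some $\nu\ne0$, and $a^j\to a$.

For $x\in\operatorname{supp}\nu$, use (11) to choose $x_j\to x$ at which the inner integral tends to zero. The covariances in $B(x_j,s)$ converge in operator norm for almost every $s$. So $\nu$ has singular values $a_is$ at every point of its support and every radius.

At most $K$ of the $a_i$ are nonzero. As at the start of Section 3, $\nu$ is therefore carried by a finite-dimensional plane. If $a=0$, then $\nu$ is a point mass. Otherwise Theorem 2.4 applies. In both cases $\nu$ is $k$-flat and $a=a^{(k)}$, with $0\le k\le K$.

Approximate an affine basis of the plane of $\nu$ by points of $\operatorname{supp}\mu_j$. Flat measures on the planes spanned by these points show that $\alpha_k(0,1)\to0$ for $\mu_j$. This is a contradiction. ∎

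## 5. RECTIFIABILITY

Write $\alpha=\alpha_k$ and $e=e_{a^{(k)}}$, and put
$$\beta(z,r)^2=r^{-2}\sum_{i>k}\sigma_i(z,r)^2 .$$
This is the least mean of $\operatorname{dist}(\cdot,V)^2/r^2$ over $B(z,r)$ among $k$-planes $V$. We write $\mathbb E_B$ for the $\mu$-average over $B$. We use two published results.

- **[2, Theorem I].** If $\int_0^1\alpha(z,r)^2\,dr/r<\infty$ and $\limsup_{r\to0}\mu(B(z,2r))/\mu(B(z,r))<\infty$ at every point of a Borel set $E$, then $\mu|_E$ is $k$-rectifiable.
- **[18, Theorems 1.1 and 1.3].** If $\mu$ is finite and $k$-rectifiable, then $\int_0^1(\alpha^2+\beta^2)(z,r)\,dr/r<\infty$ almost everywhere.

The normalization in [18] is by $r^k$. It is equivalent to ours at points of positive finite density. The case $k=D$ is covered by embedding in $\mathbb R^{D+1}$.

Both parts of Theorem 2.2 are local, so we take $\mu$ finite. We also use the following duality. For a signed measure $w$ and a polynomial $P$,
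$$\int_{s_0}^{s_1}\Big|\int_{B(z,s)}P\,dw\Big|\,ds=\int P(y)\,\Psi(|y-z|)\,dw(y) \tag{12}$$
for some $1$-Lipschitz $\Psi$ vanishing beyond $s_1$. To see this, let $-\Psi'$ be the sign of the inner integral on $[s_0,s_1]$, and zero elsewhere.

### 5.1. Necessity

Let $\mu$ be $k$-rectifiable. At almost every $z$ it is $k$-flat and has positive finite density. Let $V_r$ be an optimal plane for $\alpha(z,4r)$, and put $h(r)=\operatorname{dist}(z,V_r)/r$.

In $B(z,s)$, a flat measure on $V_r$ has $k$ covariance eigenvalues equal to $(s^2-r^2h(r)^2)/(k+2)$. Compare moments of degree at most two by (12) for $i\le k$, and use $\beta$ for $i>k$. For small $r$ this gives
$$e(z,r)\le C\big(\alpha(z,4r)+\beta(z,2r)+h(r)\big).$$
Optimal planes at consecutive scales are within $Cr\alpha(z,4r)$ of each other in $B(z,r)$ [2, Lemma 3.4]. Thus
$$h(r)\le\tfrac12h(r/2)+C\alpha(z,4r).$$
Since $h$ is bounded, it is square integrable near $0$ against $dr/r$. So is $e$. ∎

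### 5.2. Sufficiency

The integral condition implies $e_a(z,r)\to0$, because $e_a(z,r)\le C\int_{r/2}^{2r}e_a(z,s)\,ds/s$. By Theorem 2.1 and Egorov's theorem, it suffices to treat a compact set $E\subset G_k$ on which the slopes are $a^{(k)}$, the integral $\int_0^1e^2\,dr/r$ is bounded, and the convergence to flat measures is uniform.

On $E$, at small scales, $\mu$ is doubling and $\beta\le Ce$. Let $d(y)=\operatorname{dist}(y,E)$, and let $y^*$ be a nearest point of $E$, chosen measurably.

**Lemma 5.1.** *For each $R\ge10$, all sufficiently small $r$, and all $x\in E$,*
$$\alpha(x,r)\le\frac CR\Big(\alpha(x,8Rr)+\mathbb E_{B(x,4r)}\,\alpha(y^*,10r/R)\Big)+C_R\,\mathcal E(x,r),$$
*where $C$ is independent of $R$ and*
$$\mathcal E(x,r)=\beta(x,8Rr)+\mathbb E_{B(x,4r)}\Big(\frac{d(y)}r+\int_{r/R}^{Rr}e(y^*,s)\frac{ds}s\Big).$$

*Proof.* Rescale so that $r=1$. Put $\delta=1/R$, $\bar\alpha=\alpha(x,8R)$ and $\bar\beta=\beta(x,8R)$. Terms $o(1)$ tend to zero with the original radius, for fixed $R$ and uniformly in $x$. Since $\alpha\le1$, we may assume that $\mathcal E$ is smaller than a constant depending on $R$.

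Let $V$ attain $\bar\beta$. Use coordinates $y=(u,v)$, with $V=\{v=0\}$ and $x=(0,o(1))$. By uniform flatness, all the optimal planes used below are $o(1)$-close to $V$. Normalize $\mu$ so that an optimal measure for $\bar\alpha$ projects to Lebesgue measure $du$ on $V$.

Let $\mu'$ be the projection of $\mu|_{B(x,8R)}$ to $V$, and let $w=\mu'-du$. We have
$$\int_{B(x,8R)}(|v|+|v|^2)\,d\mu\le C_R\bar\beta.$$
Testing against $g(u)$ times a cutoff in $v$ at scale $R$ gives
$$\Big|\int g\,dw\Big|\le\operatorname{Lip}(g)\,(CR^{k+1}\bar\alpha+C_R\bar\beta)\qquad\text{if }\operatorname{supp}g\subset\{|u|\le4R\}. \tag{13}$$

**Scales between $\delta$ and $R$.** Let $y=(u,v)\in B(x,4)$ and $s\in[\delta,2R]$. Compare $B(y^*,s)$ with the cylinder $\{|u'-u|\le s\}\cap B(x,8R)$. A point $(u',v')$ belongs to exactly one of them for a set of radii of length at most $d(y)+|v'-v|^2/\delta$. So the total variance in $B(y^*,s)$ differs from that of $\mu'$ in the disc $\{|u'-u|\le s\}$ by at most $C_R(d(y)+|v|+\bar\beta)$ in $L^1(ds)$.

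Let $\omega_k$ be the volume of the unit disc. The latter variance, divided by $s^2$, is
$$\frac k{k+2}+\frac1{\omega_ks^k}\int_{|u'-u|\le s}\Big(\frac{|u'-u|^2}{s^2}-\frac k{k+2}\Big)dw(u') \tag{14}$$
plus a remainder of second order in the moments of $w$ on the disc. These moments are $o(1)$. By (12) and (13), their $L^1(ds)$ norms are at most $C_R(\bar\alpha+\bar\beta)$. The remainder therefore has $L^1(ds)$ norm $o(1)(\bar\alpha+\bar\beta)$.

Let $\Theta$ be the probability density proportional to $(1-|u|^2)_+$. Subscripts denote dilations that preserve the integral. The second term of (14) equals
$$2(k+2)^{-2}\,s\,\partial_s(\Theta_s*w)(u).$$
Average $\Theta_s$ against a smooth probability density supported in $1<s<2$. This gives a smooth even kernel $\phi$ supported in $\{|u|\le2\}$. Put $W_s=\phi_s*w$. Integrating over scales, we find
$$|W_\delta(u)-W_R(u)|\le C_R\Big(\int_\delta^Re(y^*,s)\frac{ds}s+d(y)+|v|+\bar\beta\Big)+o(1)\bar\alpha .$$

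Multiply by a cutoff in $u$, equal to one for $|u|\le2$ and to zero for $|u|\ge3$, and integrate in $\mu$. The part of $B(x,8R)\setminus B(x,4)$ over this region has mass at most $C_R\bar\beta$. The left side has Lipschitz constant $o(1)$, so by (13) replacing $\mu'$ by $du$ costs $o(1)(\bar\alpha+\bar\beta)$. Moreover, (13) gives $|\nabla W_R|\le C\bar\alpha/R+C_R\bar\beta$ for $|u|\le2$. With $w_0=W_R(0)=o(1)$, we conclude that
$$\int_{|u|\le2}|W_\delta-w_0|\,du\le C\bar\alpha/R+C_R\mathcal E. \tag{15}$$

**Scales below $\delta$.** We compare $\mu$ with $(1+w_0)\mathcal H^k|_V$. Up to an error $C_R\bar\beta$, it suffices to test $w-w_0\,du$ against a $1$-Lipschitz $g$ supported in $\{|u|\le1\}$. Let $g_1=g-\phi_\delta*g$, so that $|g_1|\le2\delta$ and $\operatorname{Lip}(g_1)\le2$. Then
$$\int g\,(dw-w_0\,du)=\int(g+g_1)(W_\delta-w_0)\,du+\int g_1\,(dw-W_\delta\,du).$$
The first term is controlled by (15).

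For the second, take a maximal $\delta$-separated set $\{u_i\}$ in $\{|u|\le1+2\delta\}$. Take a partition of unity $\psi_i$ on this disc, with $\psi_i$ supported in $\{|u-u_i|\le2\delta\}$ and $\operatorname{Lip}(\psi_i)\le C/\delta$. Each ball $B_i=B((u_i,0),\delta)$ meets $E$, since otherwise $\mathcal E$ would be bounded below in terms of $R$.

Choose $y_i\in B_i$ with
$$\alpha_i:=\alpha(y_i^*,10\delta)\le\mathbb E_{B_i}\alpha(y^*,10\delta).$$
The ball $B(y_i^*,10\delta)$ contains $B((u_i,0),7\delta)$, and its optimal flat measure projects to some $c_i\,du$. As in (13),
$$\Big|\int g'\,(d\mu'-c_i\,du)\Big|\le\operatorname{Lip}(g')\,(C\delta^{k+1}\alpha_i+C_R\bar\beta)$$
for $g'$ supported in $\{|u-u_i|\le4\delta\}$. Taking translates of $\phi_\delta$ for $g'$ gives $|1+W_\delta-c_i|\le C\alpha_i+C_R\bar\beta$ on $\operatorname{supp}\psi_i$. Taking $g'=\psi_ig_1$ and summing, we obtain
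$$\Big|\int g_1\,(dw-W_\delta\,du)\Big|\le C\delta^{k+1}\sum_i\alpha_i+C_R\bar\beta\le C\delta\,\mathbb E_{B(x,4)}\alpha(y^*,10\delta)+C_R\bar\beta .\qquad∎$$

**End of the proof of Theorem 2.2.** Define the bounded function
$$S(r)=\int_{d(y)\le r}\alpha(y^*,r)^2\,d\mu(y).$$
Apply Lemma 5.1 at $x=y^*$, square, and integrate over $\{d(y)\le r\}$. Here $B(y^*,4r)\subset B(y,5r)\subset B(y^*,6r)$. The averages are therefore controlled by doubling, Jensen's inequality, and the covering bound
$$\int\mathbb E_{B(y,\rho)}f\,d\mu(y)\le C_D\int f\,d\mu\qquad(f\ge0).$$
For a fixed large $R$ and all small $r$, this gives
$$S(r)\le\tfrac14S(8Rr)+\tfrac14S(10r/R)+T(r),$$
where
$$T(r)=C\mu\{10r/R<d\le4r\}+C_R\int_{d\le r}\mathcal E(y^*,r)^2\,d\mu(y).$$

The function $T$ is integrable near $0$ against $dr/r$. This follows from Fubini's theorem, the uniform bound on $\int_0^1e^2\,dr/r$ over $E$, and $\int_{d/4}^\infty(d/r)^2\,dr/r\le8$.

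Integrate the inequality over $[\rho,r_0]$. Since $S$ is bounded, the two changes of scale produce boundary terms bounded independently of $\rho$. Absorbing half of the integral and letting $\rho\to0$ gives $\int_0^{r_0}S\,dr/r<\infty$. Hence $\int_0^1\alpha(z,r)^2\,dr/r<\infty$ for almost every $z\in E$, and [2, Theorem I] applies. ∎

## 6. EXAMPLES

**The geometric assumptions of MSVD.** Take the assumptions of [10, Section 2.1] with $\lambda_{\min}=\lambda_{\max}=\lambda$, as in the main theorem there, and with $R_{\min}=0$. The tangential and normal conditions give $\sigma_i/r=\lambda/\sqrt k+O(r)$ for $i\le k$, and $\sigma_i/r=O(r)$ for $i>k$. Theorems 2.1 and 2.2 then force $\lambda^2=k/(k+2)$ and $k$-rectifiability. The volume assumption of [10] is not needed for this.

**Meyer's staircase.** This test case from [10] shows the role of finite dimension. Let $\mu$ be the image of Lebesgue measure under $\theta\mapsto\mathbf 1_{[\theta,\theta+1]}\in L^2(\mathbb R)$. For $r\le1$, a ball of radius $r$ centered on the curve corresponds to a parameter interval of length $r^2$. Each of the two moving edges has the covariance kernel of a Brownian bridge, and so
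$$\sigma_i(z,r)=\frac{\sqrt2}{\pi i}\,r\qquad(i=1,2,\dots).$$
The measure is doubling at these scales and all its singular values are exactly linear, but the slopes are unequal. Thus Theorem 2.1 fails in Hilbert space.

Projections of a compact piece of this curve to high-dimensional subspaces reproduce these values, to any accuracy, on any fixed range of small scales. The constants in Theorem 2.3 therefore cannot be independent of both $D$ and $K$.

## 7. CONCLUSION

At almost every point of an arbitrary Radon measure on $\mathbb R^D$ where the multiscale singular values have slopes, not all zero, counting the nonzero slopes gives the local dimension. The slopes also provide a consistency check: $k$ of them must equal $(k+2)^{-1/2}$.

These statements concern exact singular values of the noiseless measure, and the constants in Theorem 2.3 come from compactness and are not explicit. We used the individual singular values only in Lemmas 3.1–3.3, for thickness and smoothness. The Hamilton–Jacobi argument needs only the sum of their squares. We do not know whether convergence of this normalized total variance alone forces flatness.
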